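# Efficient Co-Training via Approximate Independence of Many Modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-training learns a linear separator from unlabeled data and a single label when the modalities are independent given the label. Blum and Balcan asked whether this assumption can be weakened without losing efficiency. The best previous answer with one label requires centered data. We study the question with no centering, and show that the answer depends on the number $k$ of modalities. Under $\epsilon$-approximate conditional independence, polynomially many modalities and two labels give expected error $\epsilon+\eta$ in polynomial time, for every class learnable by statistical queries. Under $\lambda$-weak dependence and an inverse-polynomial margin, any fixed even $k$ suffices once $\lambda\ge p^{k-1}$, where $p$ is the probability of the majority class. A statistical query lower bound shows that the first result needs polynomially many modalities and that the threshold in the second is exact.

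## 1 Introduction

Co-training [Blum and Mitchell, 1998] applies when each example has several modalities, each of which determines the label. If the modalities are independent given the label, linear separators can be learned in polynomial time from unlabeled data and one labeled example [Balcan and Blum, 2010]. Exact independence is rarely plausible. Blum and Balcan [2007] asked whether it can be weakened while keeping an efficient algorithm.

Blum and Mansour [2017] gave a partial answer under a relaxation called weak dependence. Their algorithm needs an inverse-polynomial margin, and it needs the separator to pass through the center of mass of the data. The second condition excludes most distributions and all general affine separators.

We start from an idea that Cheng et al. [2022] introduced for modality selection. They bound by $\epsilon$ the conditional mutual information between any two disjoint groups of modalities, and use the chain rule to convert this bound into an additive error. For co-training, the useful feature of their assumption is that one budget $\epsilon$ covers groups of every size. With many modalities, the chain rule spreads this budget so thinly that a few labels can replace full supervision. This suggests treating the number of modalities as a computational resource. Our contributions are as follows.

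- With polynomially many modalities, we co-train every class learnable by statistical queries, under either approximate conditional independence or weak dependence. This covers linear separators without a margin.
- For every fixed level of weak dependence, we co-train linear separators with a margin from a constant number of modalities.
- We prove a statistical query lower bound. It determines the number of modalities needed up to a polynomial under approximate conditional independence, and up to an additive one under weak dependence.

## 2 Preliminaries

### 2.1 Notation and Setup

An example consists of modalities $X=(X_1,\dots,X_k)$, each in $\mathbb R^d$, and a label $Y\in\{\pm1\}$. For every $i$ we have $Y=c_i(X_i)$ for some unknown $c_i$ in a class $\mathcal C$. An instance has *margin* $\gamma$ if $\|X_i\|\le1$ and $Y\langle w_i,X_i\rangle\ge\gamma$ for unit vectors $w_i$. Affine separators are covered by appending a constant coordinate.

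Let $p_y=\Pr[Y=y]$. We treat $p=\max_y p_y<1$ as a constant. We write $P$ for the law of $X$, $P_y$ for its law given $Y=y$, and $P_{i,y}$ for the marginals of $P_y$. The product of the marginals of $P$ is $U$. One samples $U$ by taking each modality from a different unlabeled example. Logarithms are natural.

**Assumption 1** ($\epsilon$-Approximate Conditional Independence; Cheng et al., 2022). For all disjoint $S,S'\subseteq[k]$, $I(X_S;X_{S'}\mid Y)\le\epsilon$.

**Assumption 2** ($\lambda$-Weak Dependence). For both labels $y$, $P_y\ge\lambda\bigotimes_iP_{i,y}$ as measures.

Assumption 2 is the $k$-modality form of the weak dependence studied by Blum and Mansour [2017]. Both assumptions pass to subsets of the modalities. Taking $\epsilon=0$ or $\lambda=1$ gives conditional independence.

### 2.2 Statistical Queries

A statistical query (SQ) asks for the expectation of a $[-1,1]$-valued function up to a tolerance [Kearns, 1998]. Answers may be adversarial, but do not depend on future randomness.

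The class $\mathcal C$ is *SQ-learnable* if a polynomial-time algorithm attains expected error $e$, on every distribution labeled by a member of $\mathcal C$, using $\mathrm{poly}(d/e)$ queries of tolerance $\mathrm{poly}(e/d)$. The perceptron does this for linear separators with inverse-polynomial margin. Linear separators on points of polynomial bit length are SQ-learnable without a margin [Blum et al., 1998; Dunagan and Vempala, 2008].

Our lower bound uses the following model.

**Definition 1.** For an integer $C\ge2$, a *$C$-bounded learner* may draw and inspect $d^{1-1/C}$ labeled examples. It may also make $d^C$ queries of tolerance $d^{-C}$, each about a function of $C$ independent unlabeled examples. Its computation is unrestricted.

## 3 Co-Training with Dependent Modalities

Sections 3.1 and 3.2 give the algorithms, and Section 3.3 gives the lower bound. All proofs are in the appendix.

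### 3.1 Many Modalities

**Theorem 1.** Let $\mathcal C$ be SQ-learnable and $\eta\in(0,1)$.

(a) Suppose Assumption 1 holds and $k\ge\mathrm{poly}(d/\eta)$. Given unlabeled data and one labeled example from each class, an algorithm running in time $\mathrm{poly}(d/\eta)$ outputs a classifier with expected error at most $\epsilon+\eta$.

(b) Suppose Assumption 2 holds and $k\ge\mathrm{poly}(d/(\lambda\eta))$. Given unlabeled data and one labeled example, an algorithm running in time $\mathrm{poly}(d/(\lambda\eta))$ outputs a classifier with error at most $\eta$, with probability at least $1-\eta$.

In both cases the classifier reads a single modality.

Part (a) uses Assumption 1 twice. By the chain rule, conditioning on a random group of modalities makes the others almost pairwise independent. The same assumption says that this conditioning moves their distribution by at most $\epsilon$ in average KL divergence. A spectral filter then answers supervised queries about the conditioned distribution from unlabeled data.

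The additive $\epsilon$ is necessary up to a logarithm. Let all modalities be equal and take three values: one common value per class, and a rare value of mass $m$ whose label is unknown. Assumption 1 holds with $\epsilon=O(m\log(1/m))$, and two labels leave expected error $\Omega(m)$.

### 3.2 Few Modalities

Under weak dependence, a number of modalities independent of $d$ is enough.

**Theorem 2.** Fix an even $k\ge2$. Suppose the instance has margin $\gamma$ and satisfies Assumption 2 with $\lambda\ge p^{k-1}$. Given unlabeled data and one labeled example, an algorithm running in time $\mathrm{poly}(d/(\gamma\eta))$ outputs a classifier with error at most $\eta$, with probability at least $1-\eta$.

For balanced classes, four modalities handle $\lambda=1/8$ and six handle $\lambda=1/32$.

The threshold comes from comparing marginal with conditional dependence, as Cheng et al. do on average. Pointwise, on tuples whose modalities all have label $y$, the comparison reads
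$$\log\frac{dP}{dU}=(k-1)\log\frac1{p_y}+\log\frac{dP_y}{d\bigotimes_iP_{i,y}}.$$
The right side is nonnegative when $\lambda\ge p^{k-1}$. The algorithm uses this to find a set that is common under $U$ and rare under $P$.

For $k\ge4$ there is an obstacle. A product of linear forms has the same sign on the label pattern $(+,+,-,-)$ as on a unanimous pattern. We show that either such mixed patterns cancel, by an inequality for higher-order differences, or a smaller group of modalities already yields the desired set.

### 3.3 Lower Bound

**Theorem 3.** For every $p\in[1/2,1)$ and $C\ge2$ there is $c>0$ with the following property. For infinitely many $d$ and every $2\le k\le d^c$, there is a distribution over instances with margin $1/d$ such that:

1. Every instance satisfies Assumption 1 with $\epsilon=d^{-c}$ and Assumption 2 with $\lambda=(1-d^{-c})p^{k-1}$.
2. Against a suitable oracle, every $C$-bounded learner has error at least $1-p-o(1)$ with probability at least $1-d^{-C}$. This holds even if its classifier reads all modalities.

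A constant classifier has error $1-p$, and $O(d)$ labels give any fixed accuracy without unlabeled data. On these instances, then, unlabeled data saves almost nothing.

Call a setting *SQ-tractable* if, for some $C$ and all large $d$, a $C$-bounded learner attains error at most $(1-p)/2$ with probability above $d^{-C}$ on every instance with margin $1/d$. The algorithm of Theorem 1(a) and a single trial of the algorithm of Theorem 2 are $C$-bounded for large $C$. We obtain the following.

**Corollary 4.**

(a) For fixed $\lambda$ and fixed even $k$, Assumption 2 is SQ-tractable if and only if $\lambda\ge p^{k-1}$.

(b) Let $k_0$ be the least $k\ge2$ with $p^{k-1}\le\lambda$. The least $k\ge2$ for which Assumption 2 is SQ-tractable is $k_0$ or $k_0+1$.

(c) For fixed $0<\epsilon<(1-p)/2$, Assumption 1 is SQ-tractable for some $k=d^{O(1)}$ and for no $k=d^{o(1)}$.

**Comparison to previous results.** Theorem 3 shows that the centering condition of Blum and Mansour cannot simply be deleted in the SQ model. Theorem 2 replaces it by $O(1+\log(1/\lambda))$ modalities for fixed $\lambda$. Theorem 1(b) uses more modalities, removes the margin as well, and runs in time polynomial in $1/\lambda$.

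## 4 Related Work

**Co-Training.** Abney [2002] and Balcan et al. [2004] proposed early relaxations of conditional independence. Blum and Mansour [2017] is the closest work, and we follow it in linearizing agreement through products of modalities. Diakonikolas et al. [2024] reduce co-training under weak dependence to online classification. Their learner chooses which labels to request, and its label cost is governed by a mistake bound. Our learners use one or two passive labels.

**Conditioning and Filtering.** Conditioning on random variables to reduce correlations is due to Montanari [2008] and Raghavendra and Tan [2012]. Our filter adapts ideas from list-decodable mean estimation [Charikar et al., 2017; Diakonikolas et al., 2018]. Its random grid is the rounding device used for replicable queries [Impagliazzo et al., 2022].

**Massart Noise.** The reciprocal weights in Theorem 2 follow algorithms for noisy halfspaces [Diakonikolas et al., 2019; Chandrasekaran et al., 2024]. Our lower bound builds on Diakonikolas and Kane [2022] and Nasser and Tiegel [2022], who hide a polynomial threshold function that oscillates in a window and is constant outside it. Their instances have label noise. Ours must have none, and must couple $k$ modalities that always agree. We also use the interpolation filter of Deslauriers and Dubuc [1989] and the XOR-majority predicate studied by Applebaum and Lovett [2016].

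## 5 Conclusion

Conditional independence can be weakened in efficient co-training without centering the data, and the price is a larger number of modalities. Three questions remain.

First, for odd $k$ our results leave open the range $p^{k-1}\le\lambda<p^{k-2}$. Second, the exponents in Theorem 1(a) and Theorem 3 do not match. Third, Theorem 3 concerns only the model of Definition 1. Its hidden strings have $O(\log d)$ bits, a range in which parity algorithms can beat statistical queries [Blum et al., 2003]. We do not claim hardness for general algorithms.

## A Preliminary for Missing Proofs

Auxiliary symbols are local to each proof. Expectations are estimated from fresh unlabeled samples. By Hoeffding's inequality, polynomially many estimates reach any inverse-polynomial accuracy with exponentially small failure probability. We write $\Delta$ for the forward difference.

**Lemma A.1.** Let $\mathcal C$ be SQ-learnable and let Assumption 2 hold. Suppose that for every $e>0$, a polynomial-time *trial* that uses no labels returns, with inverse-polynomial probability, a classifier $h$ on one modality with error at most $e$. Then one labeled example suffices to reach error $\eta$ with probability $1-\eta$ in polynomial time.

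*Proof.* Put $e'=\lambda\eta(1-p)/20$. Let $\tau$ be the tolerance of the SQ learner for error $e'$, and take $e=\min(e',\tau/4)$.

After each trial, run the learner on a second modality with labels supplied by $h$, obtaining $h'$. Estimate probabilities to within $e'$. Accept if the estimated disagreement of $h$ and $h'$ is at most $4e'$ and both values of $h$ have estimated probability at least $(1-p)/2$.

If $h$ has error at most $e$, its labels change each query by at most $\tau/2$. Then $h'$ has error at most $2e'$ with probability at least $1/2$, and the pair is accepted. So polynomially many trials produce an accepted pair with high probability.

For any accepted pair, Assumption 2 gives
$$5e'\ge\Pr[h\ne h']\ge\lambda\sum_yp_y\min_{s=\pm1}P_y(h\ne s).$$
Thus $h$ differs from some function of $Y$ with probability at most $\eta(1-p)/4$. The balance test excludes constant functions, so this function is $Y$ or $-Y$. One labeled example identifies the sign except with probability $\eta/4$. ∎

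**Lemma A.2.** Let $k$ be even and $\sigma\ge0$. Suppose $n_0,\dots,n_k$ satisfy $\Delta^{2l}n_j\ge-\sigma$ whenever $0<2l<k$ and $0\le j\le k-2l$. Then
$$\Delta^kn_0\le n_0+n_k-n_1-n_{k-1}+k^2\sigma/2.$$

*Proof.* Let $\Sigma_l=\sum_{j=0}^{k-2l}\Delta^{2l}n_j$. For $l<k/2$, put $m=\Delta^{2l}n$ and $M=k-2l$. Telescoping gives
$$\Sigma_{l+1}=m_0+m_M-m_1-m_{M-1}=\Sigma_l-\sum_{j=1}^{M-1}m_j-m_1-m_{M-1}.$$
Hence $\Sigma_1=n_0+n_k-n_1-n_{k-1}$, and $\Sigma_{l+1}\le\Sigma_l+k\sigma$ for $l\ge1$. Finally, $\Sigma_{k/2}=\Delta^kn_0$. ∎

**Lemma A.3.** For every integer $L\ge1$ there is an even $M$ such that the following holds for all large $r$. Let $n=Mr$ and $\delta=\exp(-r/M)$, and let $b$ be the mass function of $\mathrm{Bin}(n,1/2)$. There are functions $w,f$ on $\{0,\dots,n\}$ such that:

1. $0\le w\le1$, $\ \sum_jb(j)w(j)\ge1-2\delta$, and $w(j)=0$ when $|j-n/2|>9r$.
2. $-\delta\le f\le1$.
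3. For each parity $\pi$ and each polynomial $g$ of degree at most $Lr$,
$$\sum_{j\equiv\pi}b(j)w(j)g(j)=\sum_{j\not\equiv\pi}b(j)f(j)g(j).$$

*Proof.* Put $K=2Lr+1$, $B=2L+10$ and $M=16B^2$. Convolve the indicator of $|j-n/2|\le5r$ with $r$ copies of the uniform distribution on $\{-4,\dots,4\}$. Multiply by $1-\delta$ and call the result $w$.

Then $w=1-\delta$ for $|j-n/2|\le r$, and $w=0$ beyond distance $9r$. Item 1 follows from Hoeffding's inequality. Also $\|\Delta^tw\|_\infty\le(2/9)^t$ for $t\le r$.

Define a filter $(c_l)$ by
$$\hat c(\theta)=\sum_lc_l\exp(\mathrm il\theta)=\frac{\int_\theta^{\pi/2}\sin^Kx\,dx}{\int_0^{\pi/2}\sin^Kx\,dx}.$$
Since $K$ is odd, only odd $l$ with $|l|\le K$ occur. Since $1-\hat c$ vanishes to order $K+1$ at zero, $\sum_lc_lg(j+l)=g(j)$ whenever $\deg g\le K$.

Let $\varphi=bw$. The convolution $c*\varphi$ is supported on $|j-n/2|\le Br$. Setting $f=(c*\varphi)/b$ gives item 3.

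For $0\le\theta\le\pi/2$, the substitution $\sin x=\sin\theta\sin x'$ shows that $0\le1-\hat c(\theta)\le\sin^{K+1}\theta$. For $\pi/2\le\theta\le\pi$ we have $0\le1-\hat c(\theta)\le2$. In both ranges,
$$|1-\hat c(\theta)|\le|1-\exp(\mathrm i\theta)|^r.$$
Parseval's identity therefore gives $\|c*\varphi-\varphi\|_\infty\le\|\Delta^r\varphi\|_2$. It also gives, for $t\le r$,
$$\|\Delta^tb\|_2\le\max_x|2\sin x|^t|\cos x|^n\le(4t/n)^{t/2}\le4^{-t}.$$
By the Leibniz rule, $\|\Delta^r\varphi\|_2\le(1/4+2/9)^r\le2^{-r}$.

For $|j-n/2|\le Br$, the standard entropy bound on binomial coefficients gives
$$b(j)\ge\frac{\exp(-4B^2r^2/n)}{n+1}=\frac{\exp(-r/4)}{n+1}.$$
Outside this range $f=w=0$. Hence $|f-w|\le\delta$ everywhere for large $r$, which proves item 2. ∎

## B Missing Proofs

### B.1 Proof of Theorem 1

Call a distribution $G$ on tuples an *$(\alpha,\beta)$-core* if it has two properties.

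- For all $[-1,1]$-valued functions $\phi_i$, the vector $\phi(X)=k^{-1/2}(\phi_i(X_i))_{i\le k}$ has covariance of operator norm at most $\beta$ under $G$.
- Every event $E$ with $G(E)\ge1/2$ has $P(E)\ge\alpha$.

**Lemma B.1.** Let $G_+$ and $G_-$ be $(\alpha,\beta)$-cores, where every modality has label $y$ under $G_y$. Suppose we are given independent draws $x^y\sim G_y$. If $\beta$ is at most a suitable $\mathrm{poly}(\alpha e/d)$, then a polynomial-time procedure using unlabeled data returns a classifier on one modality with expected error $O(e)$ under $(G_++G_-)/2$.

*Proof.* Suppose the SQ learner uses $Q$ queries of tolerance $\tau$ for error $e$. Put
$$\sigma^2=\frac{\alpha e\tau^2}{128Q},\qquad N=\lceil4\sigma^{-2}\log(1/\alpha)\rceil+1.$$
We require $2N\sqrt\beta/\sigma\le e$. In particular, $\beta\le\sigma^2$.

*Procedure.* Run one copy of the learner for each modality, in lockstep. Maintain sets $\Omega_+$ and $\Omega_-$, both initially the whole space. When the copies ask queries $\psi_i(x_i,y)$, do the following for each $y$, with $\phi_i=\psi_i(\cdot,y)$.

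1. Estimate the covariance of $\phi$ under $P(\cdot\mid\Omega_y)$ to within $\sigma^2$ in norm. If its top eigenvalue is at most $3\sigma^2$, stop.
2. Otherwise let $v$ be a top unit eigenvector. Partition $\mathbb R$ into intervals of length $\sigma$ with a uniformly random offset.
3. *Cut* $\Omega_y$ down to those $x$ for which $\langle v,\phi(x)\rangle$ lies in the same interval as $\langle v,\phi(x^y)\rangle$. Return to step 1.

Abort if either set is cut $N$ times in total. Answer copy $i$ with a $\tau/2$-accurate estimate of $\frac12\sum_y\mathbb E_P[\psi_i(X_i,y)\mid\Omega_y]$. At the end, return the classifier of a uniformly random copy.

*The ideal run.* Consider a run with the same randomness in which each cut keeps the interval containing $\langle v,\mathbb E_{G_y}\phi\rangle$. This run is independent of $x^+$ and $x^-$.

A random grid separates two numbers with probability at most their distance divided by $\sigma$. So each cut removes expected $G_y$-mass at most $\sqrt\beta/\sigma$. The expected total loss over both cores is at most $e$. Therefore, except with probability $5e$, both final sets satisfy $G_y(\Omega_y)\ge3/4$ and $x^y\in\Omega_y$.

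On this event the real and ideal runs coincide. Also $P(\Omega_y)\ge\alpha$ throughout, so polynomially many samples give the conditional estimates.

Suppose a cut removes a fraction $q$ of $P(\Omega_y)$. Since $\|\phi\|\le1$, the variance along $v$ before the cut was at most $\sigma^2+4q$. It was also at least $2\sigma^2$, so $q\ge\sigma^2/4$. As $(1-\sigma^2/4)^N<\alpha$, the run does not abort.

*Accuracy of the answers.* When step 1 stops, the true covariance on $\Omega_y$ has norm at most $4\sigma^2$. Let $\ell$ be the length and $u$ the direction of $\mathbb E_{G_y}\phi-\mathbb E_P[\phi\mid\Omega_y]$. By Chebyshev's inequality, the set
$$\{x\in\Omega_y:\ |\langle u,\phi(x)-\mathbb E_{G_y}\phi\rangle|\le2\sqrt\beta\}$$
has $G_y$-mass at least $1/2$, and hence $P$-mass at least $\alpha$. Thus $\alpha(\ell-2\sqrt\beta)_+^2\le4\sigma^2$, which gives $\ell\le4\sigma/\sqrt\alpha$.

The two means of $\phi_i$ therefore differ by more than $\tau/2$ for at most a fraction $64\sigma^2/(\alpha\tau^2)$ of the modalities. Summing over $Q$ queries and two labels, at most a fraction $e$ of the copies ever receive an invalid answer. The remaining copies contribute expected error at most $e$. ∎

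**Part (a).** We may assume $\epsilon\le1$, and we keep only polynomially many modalities. Order them randomly and choose $t$ uniformly from $\{0,\dots,\lfloor k/2\rfloor-1\}$. Let $S$ be the first $t$ modalities. The algorithm discards $S$ and applies Lemma B.1 to the other $k'\ge k/2$ modalities of the two labeled examples $x^+,x^-$.

Let $G_y$ be the law of the retained modalities given $Y=y$ and $X_S=x^y_S$. Conditionally on $S$, $x^+_S$ and $x^-_S$, the retained part of $x^y$ is a draw from $G_y$.

Let $J_y$ be the mutual information between $X_i$ and $X_j$ under $G_y$, averaged over retained pairs $i\ne j$. Let $B_y=\mathrm{KL}(G_y\|P_y)$, with $P_y$ restricted to the retained modalities. Then
$$\mathbb E\sum_yp_yJ_y\le\frac{\epsilon}{\lfloor k/2\rfloor},\qquad \mathbb E\sum_yp_yB_y=\mathbb E\,I(X_S;X_{S^c}\mid Y)\le\epsilon.\tag{1}$$
The second bound is Assumption 1. For the first, apply Assumption 1 to the last modality and the first $\lfloor k/2\rfloor$, and expand by the chain rule. Given $S$, the last modality and the $(t+1)$-st form a uniformly random retained pair.

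By Pinsker's inequality, $\mathrm{Cov}(\phi_i,\phi_j)^2\le2I(X_i;X_j)$. So the covariance of $\phi$ under $G_y$ has squared Frobenius norm at most $1/k'+2J_y$. By (1) and Markov's inequality, except with probability $e$, both $G_y$ have the first core property with $\beta=O((ke)^{-1/2})$.

Put $\bar B=\sum_yp_yB_y$. If $\bar B\ge1$, the error is trivially at most $\bar B$. Otherwise $B_y\le1/(1-p)$. For every event $E$,
$$B_y\ge G_y(E)\log\frac1{P_y(E)}-\log2.$$
So the second core property holds with the constant $\alpha=(1-p)\exp(-2-2/(1-p))$. Lemma B.1 now applies once $k\ge\mathrm{poly}(d/e)$.

Finally, $\int(\sqrt{dG_y}-\sqrt{dP_y})^2\le B_y$, so $\sqrt{P_y(E)}\le\sqrt{G_y(E)}+\sqrt{B_y}$ for every $E$. Apply this to the event that the output differs from $y$, square, and average with weights $p_y$. The expected error is at most
$$\mathbb E\bar B+O(\sqrt e)\le\epsilon+O(\sqrt e).$$
Take $e$ to be a small multiple of $\eta^2$.

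**Part (b).** The product $G_y=\bigotimes_iP_{i,y}$ is a $(\lambda(1-p)/2,\,1/k)$-core. By Assumption 2, $P$ is a mixture in which $G_y$ has weight $\lambda p_y$. Two unlabeled examples are therefore draws from $G_+$ and $G_-$ with probability at least $\lambda^2(1-p)^2$.

Since $G_y$ and $P_y$ have the same marginals, Lemma B.1 and Markov's inequality give a trial. Lemma A.1 completes the proof. ∎

### B.2 Proof of Theorem 2

We construct a trial for Lemma A.1. It uses queries on at most $k$ examples, together with $O(k)$ individual examples. Set
$$g=\gamma^k,\qquad u=(1-p)^k,\qquad\sigma=\frac{g^2u}{4k^2},\qquad\rho=\frac\sigma{12}.$$

The *pattern* of a tuple $x$ is $(c_1(x_1),\dots,c_k(x_k))$. Every pattern has $U$-probability at least $u$. For every event $E$,
$$U(E\cap\{\text{constant pattern}\})=\sum_yp_y^k\Big(\bigotimes_iP_{i,y}\Big)(E)\le\frac{p^{k-1}}\lambda P(E)\le P(E).\tag{2}$$

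**Step 1: for any $t\in(0,1)$, find a set $R$ with $U(R)\ge\rho$ and $P(R)\le t$.**

For a nonempty $T\subseteq[k]$ of even size, write
$$z_T=\bigotimes_{i\in T}x_i,\qquad W^*=\bigotimes_{i\in T}w_i,\qquad a_T=\prod_{i\in T}\langle w_i,x_i\rangle=\langle W^*,z_T\rangle.$$
Under $P$ we have $a_T\ge g$. For $W$ in the unit ball, let $R_W=\{x:\langle W,z_T\rangle\le g/2\}$. Put $\theta=\min(gt/8,\sigma/4)$. Start from $W=0$ and repeat the following at most $N=\lceil36/\theta^2\rceil+1$ times.

1. Estimate $P(R_W)$ to within $t/4$. If the estimate exceeds $t/2$, let $v=\mathbb E_P[z_T\mathbf 1_{R_W}]$.
2. Otherwise estimate $U(R_W)$ to within $\rho$. If the estimate is at least $2\rho$, return $R_W$.
3. Otherwise define $v$ by one of the two modes below. In this case $U(R_W)\le3\rho$.
4. Estimate $v$ to within $\theta/4$ in norm. Add $\theta/18$ times the estimate to $W$, and project onto the unit ball.

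A returned set has the required properties. If $\|v\|\le2$ and $\langle v,W^*-W\rangle\ge\theta$, the update decreases $\|W-W^*\|^2$ by at least $\theta^2/36$. This cannot happen $N$ times. Line 1 always meets the condition, because there $\langle v,W^*-W\rangle\ge(g/2)(t/4)$.

*Main mode.* Take $T=[k]$ and write $z=z_T$, $a=a_T$. Define
$$\omega(x)=\frac{g\,\mathbf 1[x\notin R_W]}{2\langle W,z\rangle}\in[0,1],\qquad v=\mathbb E_P[\omega z]-\mathbb E_U[\omega z].$$
Then $\langle v,W\rangle=\frac g2\big(U(R_W)-P(R_W)\big)\le2\rho$.

Call $\omega$ *regular* if for every nonempty proper subset $T'\subset[k]$ of even size,
$$\mathbb E_{x_{[k]\setminus T'}}\Big[\max\big(0,\,-\mathbb E_{x_{T'}}[\omega a_{T'}]\big)\Big]\le\sigma,$$
where both expectations are under $U$.

Let $n_j$ be the average of $\mathbb E_U[\omega|a|\mathbf 1_s]$ over patterns $s$ with $j$ minus signs. Since $k$ is even, $\mathbb E_U[\omega a]=\Delta^kn_0$. By (2), $\mathbb E_P[\omega a]\ge n_0+n_k$. Since $\omega\ge g/2$ outside $R_W$,
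$$n_1\ge\frac{g^2}2(u-3\rho)\ge\frac{g^2u}4.$$

Now let $0<2l<k$. Choose a uniform $T'$ of size $2l$, and a uniform pattern $s'$ with $j$ minus signs on its complement. Expanding over the patterns on $T'$ gives
$$\mathbb E_{T',s'}\,\mathbb E_U\big[\omega\,a_{T'}\,|a_{[k]\setminus T'}|\,\mathbf 1_{s'}\big]=\sum_i(-1)^i\binom{2l}in_{j+i}=\Delta^{2l}n_j.$$
The factor $|a_{[k]\setminus T'}|\mathbf 1_{s'}$ lies in $[0,1]$ and does not depend on $x_{T'}$. So if $\omega$ is regular, $\Delta^{2l}n_j\ge-\sigma$. Lemma A.2 then yields
$$\langle v,W^*\rangle\ge n_1-\frac{k^2\sigma}2\ge\frac{g^2u}8\ge2\sigma,$$
and hence $\langle v,W^*-W\rangle\ge\theta$. Consequently, the main mode either returns a set or uses some irregular weight.

*Slice mode.* If the main mode does not return, choose at random one of its weights $\omega$ and a nonempty proper even subset $T$. Draw $x_{[k]\setminus T}$ from $U$, and let $\omega'$ be $\omega$ with these coordinates fixed. With probability at least $\sigma/(2^{k+1}N)$ we have $\mathbb E_U[\omega'a_T]\le-\sigma/2$.

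Restart the loop on $T$, using $v=-\mathbb E_U[\omega'z_T]$ in line 3. Now $\langle v,W^*\rangle\ge\sigma/2$, while $\langle v,W\rangle\le U(R_W)\le\sigma/4$. Every update meets the progress condition, so the loop returns.

**Step 2: find a nearly pure set for each label.**

Let $\beta\in(0,1)$ be fixed in Step 3, and run Step 1 with $t=u\rho\beta^k/2$. Write $r(s)=U(R\mid s)$. Some pattern $s^\circ$ has $r(s^\circ)\ge\rho$. By (2), both constant patterns have $r<\rho\beta^k$.

Flip the minus signs of $s^\circ$ one at a time. Consider the first flip that multiplies $r$ by less than $\beta$. It changes a coordinate $i$ with $s^\circ_i=-1$, and takes a pattern $s$ to a pattern $s'$ with
$$r(s)\ge\rho\beta^k,\qquad r(s')\le\beta r(s).$$

Draw the coordinates other than $i$ from $U$. With probability at least $u$, their labels agree with $s$. Condition on this, and let $A$ be the resulting slice of $R$ in modality $i$. With $\nu=\rho\beta^k/4$,
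$$\mathbb E\Big[P_{i,-}(A)-\frac{P_{i,+}(A)}{2\beta}\Big]\ge\frac{r(s)}2\ge2\nu.$$
The quantity in brackets is at most $1$, so it is at least $\nu$ with probability at least $\nu$. In that case
$$\Pr[X_i\in A]\ge(1-p)\nu,\qquad\Pr[Y=+1\mid X_i\in A]\le\frac{2\beta}{1-p}.$$

Flipping the plus signs of $s^\circ$ instead gives a set $A'$ in a modality $j$, with the labels reversed. Since $s^\circ_j=+1$, we have $j\ne i$. The trial guesses $i$ and $j$ and draws both slices.

**Step 3: learn a classifier.**

Draw $X\sim P$ conditioned on $X_i\in A$, and independently draw $X'\sim P$ conditioned on $X'_j\in A'$. The law of $(X'_i,X_j)$ is within total variation $4\beta/(1-p)$ of its law $G$ given $Y=-1$ and $Y'=+1$. Assumption 2 gives
$$G\ge\lambda^2P_{i,+}\otimes P_{j,-}.$$

Take the equal mixture of true pairs $(X_i,X_j)$, labeled $+1$, and pairs from $G$, labeled $-1$. In tensor space, $w_i\otimes w_j$ separates this mixture with margin $\gamma^2$. The SQ perceptron finds a classifier $H$ with error at most $e_1=e\lambda^2(1-p)/4$, using some inverse-polynomial tolerance $\tau_1$. Choose $\beta=(1-p)\tau_1/16$. Its queries can then be answered with $(X'_i,X_j)$ in place of $G$.

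Under $P_{i,+}\otimes P_{j,-}$ we have $\Pr[H=+1]\le2e_1/\lambda^2$. Under $P_{i,-}\otimes P_{j,-}$ we have $\Pr[H=-1]\le2e_1/(\lambda(1-p))$.

Draw one more point $x_j$ and return $h=-H(\cdot,x_j)$. With probability at least $1-p$, the point $x_j$ is negative. In that case $h$ has expected error at most $e/2$, so its error is at most $e$ with probability at least $1/2$.

For fixed $k$, the running time and the inverse of the success probability are polynomial in $d/(\gamma e)$. Lemma A.1 completes the proof. ∎

### B.3 Proof of Theorem 3

Apply Lemma A.3 with $L=600C(C+1)$, and let $r$ be large. Put $\Lambda=16^{MC}$ and $d=\Lambda^{100Cr}$. Define $c$ by $\delta=d^{-3c}$. This constant does not depend on $r$, and $k\delta\le d^{-2c}$.

**Hidden distribution.** A hidden string is $(z,z')\in\{\pm1\}^n\times\{\pm1\}^{n-1}$, of length $\ell=2n-1$. Let $j$ be the number of minus signs in $z$, and let $\xi=(-1)^j\operatorname{sign}(\sum_tz'_t)$. All densities below are relative to the uniform distribution. Define
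$$A=1+\xi,\qquad N=w(j)(1-\xi),\qquad F=f(j)(1+\xi).$$

Neither $\xi$ nor $N-F$ has a nonzero Fourier coefficient of degree at most $Lr$. For $\xi$, this holds because $n>Lr$. For $N-F$, fix $z'$. The conditional mean of a monomial in $z$ given $j$ is a polynomial in $j$ of no larger degree, so item 3 of Lemma A.3 applies.

In particular, $s:=\mathbb EN=\mathbb EF\in[1-2\delta,1]$. Let $\kappa=(1-p)/s^k$, which is at most $2/3$ for large $r$. Give $k$ hidden strings and the label the joint density
$$\kappa N^{\otimes k}\ \text{ on }Y=-1,\qquad A^{\otimes k}-\kappa F^{\otimes k}=A^{\otimes k}\Big(1-\kappa\prod_if_i\Big)\ \text{ on }Y=+1.$$
Here $f_i$ is $f$ evaluated on string $i$. Both parts are nonnegative, and their masses are $1-p$ and $p$.

**The two assumptions.** The negative class is a product distribution. It is within total variation $2k\delta$ of $(1-\xi)^{\otimes k}$.

The $\chi^2$-divergence of the positive class from $A^{\otimes k}$ is
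$$\frac{\kappa^2}{p^2}\operatorname{Var}_{A^{\otimes k}}\Big(\prod_if_i\Big)\le2(1-s^{2k})\le8k\delta.\tag{3}$$
The mutual information between disjoint groups is at most the KL divergence from any product distribution, and KL divergence is at most $\chi^2$-divergence. So Assumption 1 holds with $8k\delta\le d^{-c}$.

Put $\kappa'=\kappa s^{k-1}$. The marginals of the positive class are $A(1-\kappa'f)/p$. The ratio of its density to the product of its marginals is
$$p^{k-1}\,\frac{1-\kappa\prod_if_i}{\prod_i(1-\kappa'f_i)}.$$
Let $v=1-\kappa'\max(f_1,0)$, so $v\ge1/3$. The denominator is at most $(1+\delta)^kv$. The numerator is at least $1-\kappa|f_1|\ge v-3k\delta$. The ratio is thus at least $p^{k-1}(1-O(k\delta))$, which gives Assumption 2.

**A polynomial for the label.** Let $J$ be the set of integers within $9r$ of $n/2$. Let $Q$ have simple roots at the $18r$ half-integers between consecutive points of $J$. Choose its leading coefficient in $\{\pm1\}$ so that $\operatorname{sign}Q(j)=(-1)^j$ on $J$. Put
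$$q=Q(j)\sum_tz'_t+\frac{2n}{(18r)!}\prod_{a\in J}(j-a)^2.$$
This polynomial has degree at most $40r$.

For $j\in J$, its sign is $\xi$. For $j\notin J$, the product $\prod_{a\in J}|j-a|$ is at least both $|Q(j)|$ and $(18r)!$, so $q\ge n|Q(j)|>0$. Positive strings have $\xi=1$, while negative strings have $\xi=-1$ and $j\in J$. Hence $\operatorname{sign}q=Y$ in every modality.

The $t$-th nearest root of $Q$ is at distance at least $t/4$ from any integer. Therefore
$$|q|\ge|Q(j)|\ge\frac{(18r)!}{4^{18r}}\ge r^{18r}.$$
Also $|q|\le n^{18r+1}+2n^{36r+3}/(18r)!$. For large $r$, these bounds give $\min|q|/\max|q|\ge M^{-40r}$.

**Embedding.** Let $m=\Lambda\ell$ and $B=d/\Lambda^{80r}$. For each modality and each of $B$ blocks, choose an independent uniform *secret*, which is an ordered list of $\ell$ distinct coordinates of $[m]$. The secrets specify the instance.

To generate modality $i$, choose a uniform block. Place hidden string $i$ at the secret coordinates of that block, and fill the other $m-\ell$ coordinates with uniform signs. Evaluate all multilinear monomials of degree at most $40r$ on this string. There are at most $(\Lambda M)^{40r}\le\Lambda^{80r}$ of them. Write their values in the chosen block of $\mathbb R^d$, put zeros elsewhere, and normalize.

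These operations act independently on the modalities, so they preserve both assumptions. Writing the coefficients of $q$ in every block gives a linear separator. By Parseval's identity, its margin is at least $M^{-40r}/\sqrt d\ge1/d$. This proves item 1.

**Queries reveal almost nothing.** Identify each modality with its block and its string. Let $\mathbb E_0$ denote expectation when all blocks and strings are independent and uniform. Let $\Gamma$ be any of the three hidden densities
$$A^{\otimes k}+\kappa(N^{\otimes k}-F^{\otimes k}),\qquad A^{\otimes k},\qquad(1-\xi)^{\otimes k},$$
embedded with the same secrets. The first is the unlabeled distribution. We claim that every query $\psi$ determined by the labeled sample and the learner's coins satisfies
$$\mathbb E\,\big|\mathbb E_\Gamma\psi-\mathbb E_0\psi\big|\le d^{-3C-1}.\tag{4}$$

Telescope over modalities and over the $C$ examples. This writes $\Gamma^{\otimes C}-1$ as a sum of at most $2kC3^C$ products, with coefficients of absolute value at most $1$. In each product, one special factor is $\pm\xi$ or $N-F$. Every other factor has $L^1$ norm at most $1$.

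Fix one product, and suppose its special factor is in modality $i$. Fix also the blocks of modality $i$ in the $C$ examples, and call their secrets *active*. Integrating out the other modalities leaves a function $\psi'$ of $C$ strings with $|\psi'|\le1$. It depends on the active secrets only through the labeled sample.

The contribution $Z$ of this product is a sum of at most $2^{\ell C}$ Fourier coefficients of $\psi'$, each multiplied by a number of absolute value at most $2$. A given coefficient can appear only if a prescribed set of more than $Lr$ coordinates lies inside one active secret. This has probability at most $\Lambda^{-Lr}$. If $\psi'$ were independent of the active secrets, the Cauchy–Schwarz inequality and Parseval's identity would give
$$\mathbb EZ^2\le4\cdot2^{\ell C}\Lambda^{-Lr}.\tag{5}$$

To obtain independence, alter the experiment. Whenever modality $i$ of a labeled example falls in an active block, replace its string by a uniform one. Inequality (5) holds in the altered experiment.

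If $H$ strings are replaced, the likelihood ratio of the real experiment to the altered one is at most $2^{\ell H}$. Each labeled example is affected independently with probability at most $C/B$. Hence
$$\mathbb E\,4^{\ell H}\le\exp\big(d^{1-1/C}\,C\,4^\ell/B\big)=\exp\big(C\,4^\ell\Lambda^{-20r}\big)\le4.$$
By Cauchy–Schwarz, in the real experiment
$$\mathbb E|Z|\le4\cdot2^{\ell C/2}\Lambda^{-Lr/2}\le4\sqrt d\cdot d^{-3C-3}.$$
Averaging over blocks and summing over the products proves (4).

**Conclusion of the proof.** The oracle answers $\mathbb E_0\psi$ whenever this is valid, and gives the true expectation otherwise. Consider the run in which every answer is $\mathbb E_0\psi$. Its queries and its output $h$ depend only on the labeled sample and the coins. By (4), Markov's inequality and a union bound, the real run differs from it with probability at most $d^{-C-1}$.

Apply (4) also to $h$, with the second and third choices of $\Gamma$. Except with probability $2d^{-3C}$, both expectations are within $1/d$ of $\mathbb E_0h$. By (3) and the bound preceding it, these two distributions are within total variation $o(1)$ of the positive and negative classes.

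Write $a=\Pr_0[h=-1]$. The error of $h$ is then
$$pa+(1-p)(1-a)\pm o(1)\ \ge\ 1-p-o(1).$$
The exceptional events have total probability at most $d^{-C}$, which proves item 2. ∎
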